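# The Communication Cost of Matching Mini-Batching with Nested Distributed Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nested distributed gradient methods alternate local stochastic gradient steps with consensus steps and store one vector per agent. We ask how many communication rounds they need in order to come within a factor $1+\eta$ of the error of centralized mini-batching after $K$ gradient steps. For strongly convex analytic objectives and $\eta=1/\log K$, the answer is $\exp(\Theta((\log\log K)^2))$. The upper bound uses only exchanges of vectors between neighbors and a vanishing fraction of negative steplengths. The lower bound allows arbitrary time-varying doubly stochastic matrices, and it rules out polylogarithmic communication even for a small constant $\eta$. The same arguments give a quantitative form of the Sheng–Suzuki barrier for splitting methods. A splitting of order $M$ whose negative coefficients have total size $\eta$ needs $M^{\Omega(\log\log M+\log(1/\eta))}$ stages, and this is tight at $\eta=1/M$.

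## I. INTRODUCTION

Suppose that $n\ge2$ agents on a connected undirected graph wish to solve

$$\min_{x\in\mathbb R^p}\ \sum_{i=1}^n f_i(x), \tag{I.1}$$

where agent $i$ can only sample noisy gradients of $f_i$. The NEAR-DGD method [2] nests consensus rounds between local gradient steps and keeps no auxiliary variables. Iakovidou and Wei [1] analyzed its stochastic version. They recovered the variance reduction of centralized mini-batching by using $k$ rounds at iteration $k$, which is about $K^2/2$ rounds for $K$ gradient steps.

Local SGD and decentralized SGD are instances of the same iteration. For heterogeneous objectives, their analyses reach the centralized rate with a number of rounds polynomial in $K$ [3]–[5]. The lower bounds in [4], [6], [7] concern constant steplengths, and the impossibility result of [8] concerns time-invariant methods. Far fewer rounds suffice if a second vector accumulates mini-batches [6], but this gives up minimal storage.

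We study the least number of rounds $R^\star(K,\eta)$ with which the one-vector iteration comes within a factor $1+\eta$ of the centralized error. For $\exp(-(\log K)^c)\le\eta\le\eta_0$, we prove

$$c\,\log\log K\cdot\log\frac{\log\log K}{\eta}\ \le\ \log R^\star(K,\eta)\ \le\ C\,\log\log K\cdot\log\frac{\log K}{\eta}. \tag{I.2}$$

The two sides have the same order when $\eta\le1/\log K$.

The source of this unusual complexity is as follows. A nested method is a splitting method, and its heterogeneity bias is a splitting error. Negative steps can cancel that error to high order. However, they add noise while undoing progress, so a statistically efficient method can afford very few of them. We therefore need to know how many stages a high-order splitting must have when it almost never runs backward.

Sheng [9], Suzuki [10], and Goldman and Kaper [11] proved that real splittings of order above two have negative coefficients. Beauchard, Laurent and Marbach [12] relate such barriers to the positive quadratic terms that obstruct local controllability. Our lower bound starts from this kind of positivity and iterates it across many scales. To our knowledge, it is the first superpolynomial lower bound on the length of splittings with limited backward time.

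The classical constructions [10], [13] have exponentially many stages. Murota, Dai and Koczor [14] recently obtained much shorter product formulas, so we claim no novelty for a subexponential stage count in itself. We include a construction because we need to control the backward time. Negative steplengths were used for min-max problems in [15], and circulating a vector among agents is the idea behind incremental methods [16].

Section II defines the methods, Section III proves the bounds, and Section IV discusses their limits.

### A. Notation

Boldface letters stack the agents' vectors, and a bar denotes their average. For $u\in\mathbb R^n$, we write $|u|=\max_i|u_i|$ and $\langle u\rangle=\frac1n\sum_iu_i$, and $u^2$ is the entrywise square. For a set, $|\cdot|$ is Lebesgue measure. The positive constants $c,C$ depend only on $n,L,G,\sigma$ and may change between occurrences. Powers of two may have negative exponents.

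### B. Assumptions

Fix $L,G\ge4$ and $\sigma>0$, and let $x^\star$ solve (I.1).

**Assumption I.1 (Local objectives).** Each $f_i$ is $1$-strongly convex and $L$-smooth. Its gradient extends holomorphically to the unit ball about $x^\star$ in $\mathbb C^p$, where its norm is at most $G$. All agents start within distance $G$ of $x^\star$.

The two unit constants are normalizations. Ridge regression and the regularized logistic regression of [1] satisfy the assumption after rescaling.

**Assumption I.2 (Stochastic gradients).** The samples $\xi_{i,k}$ are independent. For every $x$, the estimate $g_i(x,\xi_{i,k})$ has mean $\nabla f_i(x)$ and variance at most $\sigma^2$.

## II. ALGORITHM

### A. Nested schedules

For $k=0,\dots,K-1$, consider

$$\mathbf x_k=(\mathbf W_k\otimes I_p)\,\mathbf y_k,\qquad \mathbf y_{k+1}=\mathbf x_k-\alpha_k\,\mathbf g(\mathbf x_k,\boldsymbol\xi_k). \tag{II.1}$$

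Here $\mathbf W_k$ is a product of $t(k)\ge0$ doubly stochastic matrices supported on the graph. The number of rounds is $R=\sum_kt(k)$.

A schedule is *admissible* if it is fixed in advance and

$$|\alpha_k|\le1/L,\qquad \sum_k\max(-\alpha_k,0)\le1 .$$

It is *$\eta$-efficient* if, for all instances in all dimensions that satisfy Assumptions I.1 and I.2,

$$\mathbb E\|\bar y_K-x^\star\|^2\le(1+\eta)\frac{\sigma^2}{nK}.$$

We define $R^\star(K,\eta)$ as the least $R$ among admissible $\eta$-efficient schedules.

To explain the benchmark, take $f_i(x)=x^2/2$, initial point $1$, and Gaussian noise of variance $\sigma^2$. Put $\pi_k=\prod_{j=k}^{K-1}(1-\alpha_j)$ and $c_k=\alpha_k\pi_{k+1}$. Then

$$\mathbb E\,\bar y_K^2=\pi_0^2+\frac{\sigma^2}{n}\sum_kc_k^2,\qquad \sum_kc_k=1-\pi_0 . \tag{II.2}$$

By Cauchy–Schwarz, this error is at least $\sigma^2/(nK+\sigma^2)$, even with exact averaging at every step.

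### B. Splitting schemes

A *scheme* with $N$ stages is a product

$$S(\zeta)=e^{a_1\zeta X_{i_1}}\cdots e^{a_N\zeta X_{i_N}},\qquad a_j\in\mathbb R,$$

in noncommuting symbols $X_1,\dots,X_n$. It has *order* $M$ if it agrees with $e^{\zeta H}$ through degree $M$, where $H=\sum_iX_i$. Its *backward time* is $\sum_j\max(-a_j,0)$. Let $N^\star(M,\eta)$ be the least number of stages at order $M$ and backward time at most $\eta$.

If the $X_i$ are holomorphic vector fields, the corresponding composition of flows agrees with the flow of $H$ up to $O(\zeta^{M+1})$ [17, Section III.5].

### C. The signed NEAR-DGD method

Regard the $n$ stored vectors as tokens. Exchanging two tokens across an edge is a doubly stochastic round. Doing this once on every edge of a spanning tree permutes the tokens by an $n$-cycle $\kappa$. Any power of $\kappa$ therefore costs at most $n^2$ rounds.

Set

$$\ell=\log K,\qquad h=\frac{\eta}{\ell^2},\qquad P=\Big\lceil\frac{3\ell}{4h}\Big\rceil,\qquad \gamma_r=\frac{(1+h)^2e^{rh}}{K}.$$

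Take the scheme of Lemma III.2 with order $M=\lceil2\ell\rceil$ and backward time at most $h$. The method runs periods $r=P-1,\dots,0$. In period $r$, it does the following for each stage $j$:

1. Move each token $m$ to agent $\kappa^{i_j}(m)$.
2. Let every agent take $\lfloor h|a_j|/(n\gamma_r)\rfloor$ stochastic gradient steps with steplength $\operatorname{sign}(a_j)\gamma_r$.

Any remaining iterations have steplength zero.

## III. CONVERGENCE ANALYSIS

### A. Preliminaries

We first construct schemes with little backward time.

**Lemma III.1 (Signed power sums).** Let $m\ge2$ and $b>0$, and let real numbers $\beta_d$ satisfy $|\beta_d|\le b^d$ for $m\le d<2m$. Then there are $\zeta_j,\zeta'_j\in[-16b,16b]$, $j=1,\dots,2m$, such that

$$\sum_j\zeta_j^d-\sum_j(\zeta_j')^d=\beta_d\qquad(m\le d<2m).$$

*Proof.* By scaling, take $b=1/16$. Let $Q$ be the monic Chebyshev polynomial of degree $2m$, with roots $\zeta'_j$. Let $\tilde Q$ be the polynomial part of $Q(x)\big(1-\sum_d\beta_dx^{-d}/d\big)$.

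The absolute values of the coefficients of $Q$ sum to at most $4^m$, so $|\tilde Q-Q|\le4^{-m}$ on $[-1,1]$. There $Q$ alternates between $\pm2\cdot4^{-m}$ at $2m+1$ points. Hence $\tilde Q$ has $2m$ roots $\zeta_j\in(-1,1)$. Comparing coefficients in

$$\log(\tilde Q/Q)=-\sum_d\beta_dx^{-d}/d+O(x^{-2m})\qquad(x\to\infty)$$

gives the claim. ∎

**Lemma III.2 (Almost forward schemes).** For $M\ge2$ and $0<\eta\le1$,

$$N^\star(M,\eta)\le\exp\big(C\log M\cdot\log(M/\eta)\big).$$

*Proof.* Suppose $S$ has order $m-1$, with $m\ge2$. We build a scheme of order $2m-1$. Write $\equiv$ for equality in degrees below $2m$, and put $T_au=e^{-aH}ue^{aH}$.

Consider series $u_j$ that start in degree at least $m$, so that their pairwise products are $\equiv0$. Insert each factor $1+u_j$ into a product $g$, at a place where the part to its right agrees with $e^{a_jH}$ below degree $m$. The result is

$$\equiv\ g\Big(1+\sum_jT_{a_j}u_j\Big). \tag{III.1}$$

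Define $Z(\zeta)=S(\zeta)^{-1}S(\zeta/2)^2=1+\sum_{d\ge m}\zeta^dz_d$ and $A_k=S(1/k)^k$. By (III.1),

$$A_{2k}\equiv A_k\Big(1+\sum_{j=0}^{k-1}\sum_{d=m}^{2m-1}k^{-d}\,T_{j/k}z_d\Big).$$

Let $r$ be a multiple of $m$. Iterate this identity over $k\in\{r,2r,4r,\dots\}$, using that $A_k\to e^H$ coefficientwise.

Below degree $2m$, the series $T_az_d$ is a polynomial in $a$ of degree less than $m$. Interpolate it at $0,1/m,\dots,1$, with Lagrange polynomials $\mathcal L_i$. This gives

$$e^H\equiv A_r\Big(1+\sum_{i=0}^m\sum_d\beta_{i,d}\,T_{i/m}z_d\Big),\qquad \beta_{i,d}=\sum_kk^{-d}\sum_{j<k}\mathcal L_i(j/k).$$

On $[0,1]$ we have $|\mathcal L_i|\le\binom mi\le2^{m-1}$. Therefore $|\beta_{i,d}|\le2^mr^{1-d}\le(2/\sqrt r)^d$.

Lemma III.1 now supplies products

$$G_i=\prod_{j=1}^{2m}Z(\zeta_{ij})Z(\zeta'_{ij})^{-1}\equiv1+\sum_d\beta_{i,d}z_d,$$

whose arguments have absolute value at most $32/\sqrt r$. By (III.1),

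$$G_m\,S(1/r)^{r/m}\,G_{m-1}\cdots S(1/r)^{r/m}\,G_0\equiv e^H .$$

This step multiplies the number of stages by $r+12m(m+1)$. It multiplies $\sum_j|a_j|$ by at most $1+256m(m+1)/\sqrt r$.

Let $M'$ be the least power of two above $M$. Let $r$ be the least power of two with $\sqrt r\ge128nM'^3/\eta$. Start from $\prod_ie^{\zeta X_i}$ and apply the step for $m=2,4,\dots,M'/2$.

The final scheme has at most $n(2r)^{\log_2M'}$ stages, and $\sum_j|a_j|\le ne^{\eta/n}\le n+2\eta$. Since $\sum_ja_j=n$, its backward time is at most $\eta$. ∎

Both lower bounds will follow from one statement in continuous time, which we now set up.

**Time paths.** A *time path* consists of:

- an interval $[-S,0]$ with $S\ge1$;
- a continuous piecewise linear clock $\tau$ with slopes $\pm1$ and $\tau(0)=0$;
- finitely many *mixing instants*, each carrying a doubly stochastic $n\times n$ matrix.

Let $B$ be the set where $\tau'=-1$. We assume

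$$|B|\le1,\qquad |B\cap[-3,0]|\le\eta . \tag{III.2}$$

Write $d\tau=\tau'(s)\,ds$, and let $\Pi(s,s')$ be the ordered product of the matrices in $(s',s]$. These products preserve $\langle u\rangle$ and increase neither $|u|$ nor $\langle u^2\rangle$.

For $y:[-S,0]\to\mathbb R^n$, define

$$(\mathcal Iy)(s)=\int_{-S}^s\Pi(s,s')\,e^{-2(\tau(s)-\tau(s'))}\,y(s')\,d\tau(s').$$

Thus $u=\mathcal Iy$ solves $du=(y-2u)\,d\tau$ between mixing instants, and it is multiplied by the given matrix at each instant.

With $b=(1,-1,0,\dots,0)$ and $d_j=16^{j+1}$, set

$$u_0=\mathcal I^{16}b,\qquad u_{j+1}=\mathcal I^{14d_j}(u_j^2),\qquad F_j(z)=\int_{-S}^0e^{z\tau}\langle u_j^2\rangle\,d\tau .$$

For $s'<s$ we have $\tau(s)-\tau(s')\ge s-s'-2$. Hence $\mathcal I$ has supremum norm at most $e^4/2<28$, and

$$|u_j|\le28^{d_j}. \tag{III.3}$$

We will show that if all the $F_j$ are tiny, then there are many mixing instants.

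**Windows.** Fix a sufficiently small power of two $\theta_0$, depending only on $n$. Put $c_*=\theta_0^{16}/8$ and assume $\eta\le c_*/24$. Let $B'=B\cap[-1,0]$.

Call $s_0\in[-\frac23,-\frac13]$ *good* if $|B'\cap I|\le c_*|I|$ for every interval $I$ containing $s_0$. By the Hardy–Littlewood maximal inequality, the points that are not good have measure at most $2\eta/c_*\le1/12$.

For good $s_0$ and $w\le1/4$, let $J(w)=[s_0-w,s_0+w]$ and $\tau_0=\tau(s_0)$. We use two terms:

- $J(w)$ is *$\rho$-clean* if $B$ occupies at most a quarter of each of its subintervals of length $\rho^{16}w$.
- $u_j$ *has size $v$ on $J(w)$* if $|u_j|\le(v/d_j)^{d_j}$ there.

Goodness makes every window $\theta_0$-clean. It also gives $|\tau(s)-\tau_0|\ge|s-s_0|/2$ on $[-1,0]$. For $s<-1$, (III.2) gives $\tau(s)\le-1+2\eta$. Consequently,

$$|\tau(s)-\tau_0|\le w/4\quad\Longrightarrow\quad s\in J(w/2). \tag{III.4}$$

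**Cutoffs.** We use the standard cutoffs of [18, Section 1.3]. Let $\phi_{w,l}$ be the indicator of $[\tau_0-\frac w8,\tau_0+\frac w8]$ convolved with $l$ uniform densities on $[-\frac w{16l},\frac w{16l}]$. It takes values in $[0,1]$, equals one within $w/16$ of $\tau_0$, and vanishes beyond $w/4$. Its $i$-th derivative is bounded by $(16l/w)^i$ for $i\le l$.

Averages are continuous at mixing instants, so $l$ integrations by parts give

$$\Big|\int\phi_{w,l}(\tau)\langle y\rangle\,d\tau\Big|=\Big|\int[(2-\partial)^l\phi_{w,l}](\tau)\,\langle\mathcal I^ly\rangle\,d\tau\Big|\le2w\Big(\frac{18l}{w}\Big)^l\sup_{J(w)}|\mathcal I^ly| . \tag{III.5}$$

The next lemma is the central step. It says that short backward excursions cannot cancel the square of a function that has been integrated many times.

**Lemma III.3 (Positivity).** Let $\rho\le\min(\theta_0,v/w)$, and let $J(w)$ be $\rho$-clean. Suppose that $u_j$ has size $v$ on $J(w)$, and so does $u_{j-1}$ if $j\ge1$. Suppose also that, for some $l$,

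$$\Big|\int\phi_{w,l}(\tau)\langle u_j^2\rangle\,d\tau\Big|\le w\,(v/d_j)^{2d_j}\rho^{8d_j}. \tag{III.6}$$

Then $u_j$ has size $\rho^2v$ on $J(\rho w)$.

*Proof.* Put $u=u_j$, $d=d_j$, $U=(v/d)^d$ and $\delta=\rho^{16}w$. The constants $C$ in this proof do not depend on $\theta_0$.

By cleanness, across any subinterval of $J(w)$ of length $a\ge\delta$,

$$\tau\ \text{increases by at least}\ (a-\delta)/2. \tag{III.7}$$

Write $u=\mathcal I^my$. If $j\ge1$, then $m=7d/8$ and $|y|\le(16v/d)^{d/8}$ on $J(w)$. If $j=0$, then $m=d$ and $|y|=1$.

For $s'<s$ in $J(w)$ with $s-s'\le5\delta$, variation of constants gives

$$u(s)=\Pi(s,s')\,e^{-2\tau(s)}Q_{s'}(\tau(s))+\mathrm{rem}. \tag{III.8}$$

Here $Q_{s'}$ is a vector polynomial of degree less than $m$, determined by the state at $s'$, with $e^{-2\tau(s')}Q_{s'}(\tau(s'))=u(s')$. Since $\delta/v\le\rho^{15}$,

$$|\mathrm{rem}|\le e^2\frac{(5\delta)^m}{m!}\sup_{J(w)}|y|\le C^dU\rho^{8d}=:E .$$

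For almost every level $a$ with $|a-\tau_0|\le w/4$, the clock crosses $a$ at times $s_1<\dots<s_{2k+1}$. The crossings alternate in direction, and the first and last are forward. By (III.4) and (III.7), they lie in $J(w)$ and within $\delta$ of each other. Denote the last one by $s^+(a)$.

The clock has the same value at $s_{2i-1}$ and $s_{2i}$. Hence (III.8) gives $u(s_{2i})=\Pi(s_{2i},s_{2i-1})u(s_{2i-1})+\mathrm{rem}$, and therefore

$$\langle u(s_{2i-1})^2\rangle-\langle u(s_{2i})^2\rangle\ge-2EU .$$

Write the integral in (III.6) as an integral over levels, and pair the crossings in this way. The number of pairs, integrated over levels, is at most $|B\cap J(w)|\le2w$. It follows that

$$\int_{|a-\tau_0|\le w/16}\langle u(s^+(a))^2\rangle\,da\le wU^2\rho^{8d}+4wEU\le wC^dU^2\rho^{8d}. \tag{III.9}$$

Now fix $s\in J(\rho w)$ and put $s'=s-5\delta$. Let

$$A=(\tau(s)-2\delta,\ \tau(s)-\delta).$$

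This interval lies within $w/16$ of $\tau_0$. By (III.7), $\tau(s')\le\tau(s)-2\delta$. Also, after time $s$ the clock stays at or above $\tau(s)-\delta$ in $J(w)$. Hence $s'<s^+(a)<s$ for $a\in A$.

Set $Q=\Pi(s,s')Q_{s'}$. Apply (III.8) at $s^+(a)$ and multiply by $\Pi(s,s^+(a))$. This yields

$$\langle Q(a)^2\rangle\le C\big(\langle u(s^+(a))^2\rangle+E^2\big),\qquad a\in A .$$

Since $w/\delta=\rho^{-16}\le\rho^{-d}$, (III.9) shows that the average of $\langle Q^2\rangle$ over $A$ is at most $C^dU^2\rho^{7d}$.

At distance $|A|$ from $A$, a polynomial of degree less than $d$ is at most $C^d$ times its root mean square on $A$. This follows by expansion in Legendre polynomials. Using (III.8) once more, we obtain

$$|u(s)|\le C|Q(\tau(s))|+E\le C^dU\rho^{7d/2}\le U\rho^{2d},$$

provided that $\theta_0$ is small enough. ∎

There are two ways to verify (III.6). The second uses a standard consequence of the two-constants and three-circles theorems [19]. If $g$ is holomorphic on the unit disc, $|g|\le1$, and $|g|\le\epsilon\le1$ on $[0,\frac13]$, then

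$$|g(\zeta)|\le\epsilon^{c(1-|\zeta|)}. \tag{III.10}$$

**Lemma III.4 (Localization).**

(a) If $u_{j+1}$ has size $v=\rho w$ on $J(w)$ and $\rho\le\theta_0$, then (III.6) holds.

(b) Let $D\ge d_j$ be sufficiently large, and suppose $|F_j|\le e^{-D^{13}}$ on $[2,3]$. Then (III.6) holds with $\rho=\theta_0$ whenever $v,w\ge D^{-2}$.

*Proof.* (a) Apply (III.5) with $y=u_j^2$ and $l=14d_j$. The resulting bound is at most $w(v/d_j)^{2d_j}(16\rho)^{14d_j}$, which suffices for small $\theta_0$.

(b) We have $\tau(s)\le\min(1,s+2)$. Together with (III.3), this gives $|e^{-z}F_j(z)|\le C^D$ for $\operatorname{Re}z>1$. The map $\zeta=1-2/z$ sends this half-plane onto the unit disc and $[2,3]$ onto $[0,\frac13]$. By (III.10),

$$|F_j(2+i\omega)|\le C^D\exp\big(-cD^{13}/(4+\omega^2)\big).$$

Take $l=D^2$ and $\psi(a)=e^{-2a}\phi_{w,l}(a)$. Then $|\hat\psi(\omega)|\le C\min\{1,(18D^4/|\omega|)^l\}$. By Fourier inversion, the integral in (III.6) equals

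$$\frac1{2\pi}\int\hat\psi(\omega)F_j(2+i\omega)\,d\omega .$$

Splitting at $|\omega|=D^5$ bounds it by $C^De^{-D^2}$. The right side of (III.6) is at least $D^{-2-6D}\theta_0^{8D}$, which is larger when $D$ is large. ∎

Next we show that most windows around a typical point are much cleaner than goodness alone guarantees. This is a Carleson-type packing argument.

**Lemma III.5 (Few unclean windows).** Let $\theta\le\theta_0$. There is a set of good points, of measure at least $1/6$, with the following property. For each of them, at most $192\,\eta\,\theta^{-17}$ of the windows $J(1/4),J(1/8),\dots$ fail to be $\theta$-clean.

*Proof.* Let $\Lambda(s)$ be the supremum of the lengths of the intervals containing $s$ in which $B'$ has density above $1/4$. Set $\Lambda(s)=0$ if there are none. The maximal inequality gives $|\{\Lambda>0\}|\le8\eta$.

For dyadic $w$, put $E_w=\{\theta^{16}w\le\Lambda\le w\}$. Each point belongs to at most $1+16\log_2(1/\theta)\le1/\theta$ of these sets.

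If $s_0$ is good, any interval of length at least $w$ that meets $J(w)$ has density at most $2c_*$. So if $J(w)$ is not $\theta$-clean, it contains a subinterval of $E_w$ of length $\theta^{16}w$. By Fubini's theorem, the good points for which this happens have measure at most $2\theta^{-16}|E_w|$.

The sum of these measures over $w$ is at most $16\eta\theta^{-17}$. By Markov's inequality, the stated count is exceeded on a set of measure at most $1/12$. The remaining good points have measure at least $\frac13-\frac1{12}-\frac1{12}=\frac16$. ∎

**Lemma III.6 (Many mixing instants).** Let $q$ be sufficiently large and put $D=16^{q+1}$. Consider a time path satisfying (III.2), with $\exp(-2^{q/5})\le\eta\le c_*/24$. Suppose that

$$|F_j(z)|\le e^{-D^{13}}\qquad\text{for all }j\le q\text{ and }z\in[2,3].$$

Then the path has at least $(q/\eta)^{q/68}$ mixing instants.

*Proof.* Let $\theta$ be the largest power of two not exceeding $\theta_0(\eta/q)^{1/34}$. Fix a point $s_0$ supplied by Lemma III.5. At most $C\sqrt{\eta q}$ of its dyadic windows fail to be $\theta$-clean.

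*First phase.* By (III.3), the functions $u_0,\dots,u_q$ have size $v=28D$ on $J(w)$ with $w=1/4$. While $v/w\ge\theta_0$, apply Lemmas III.4(b) and III.3 to all of them, with $\rho=\theta_0$. This replaces $(w,v)$ by $(\theta_0w,\theta_0^2v)$.

At each application, $w\ge\theta_0/(448D)$ and $v\ge\theta_0w$, so both exceed $D^{-2}$. The phase ends with a dyadic $w$ such that $u_0,\dots,u_q$ have size $\theta_0w$ on $J(w)$.

*Second phase.* Suppose that $u_0,\dots,u_k$ have size $\rho w$ on $J(w)$, where $\rho\in[\theta,\theta_0]$ is a power of two. Initially $k=q$ and $\rho=\theta_0$.

If $J(w)$ is not $\theta$-clean, reset $\rho$ to $\theta_0$. This only weakens the size bound. With or without a reset, $J(w)$ is now $\rho$-clean.

By Lemmas III.4(a) and III.3, the functions $u_0,\dots,u_{k-1}$ have size $\rho^3w$ on $J(\rho w)$. We may therefore continue with

$$(k,\ w,\ \rho)\ \longleftarrow\ \big(k-1,\ \rho w,\ \max(\rho^2,\theta)\big).$$

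Perform $q$ such steps. The radii are distinct powers of two, so there are at most $C\sqrt{\eta q}$ resets. After the start or a reset, $\rho$ reaches $\theta$ within $1+\log_2\log_2(1/\theta)$ steps unless another reset occurs. The number of steps with $\rho>\theta$ is thus at most

$$\big(1+C\sqrt{\eta q}\big)\big(1+\log_2\log_2(1/\theta)\big)\le\frac q5+C\sqrt q\log q\le\frac q2 .$$

At the end, $w\le\theta^{q/2}$ and $u_0$ has size $\theta_0w$ on $J(w)$.

*Counting.* Suppose this final window had no mixing instant. Then (III.5) would hold for the first coordinate alone. Taking $y=b$ and $l=16$ would give

$$w/8\le\int\phi_{w,16}(\tau)\,d\tau\le2w(18\theta_0)^{16},$$

which is false.

So every point of a set of measure $1/6$ lies within $\theta^{q/2}$ of a mixing instant. There are therefore at least $\theta^{-q/2}/12\ge(q/\eta)^{q/68}$ instants. ∎

### B. Main Results

To apply Lemma III.6, we express $F_j(z)$ as the output of a triangular system. List the successive functions

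$$\mathcal Ib,\ \mathcal I^2b,\ \dots,\ u_0,\ \mathcal I(u_0^2),\ \dots,\ u_j$$

as $\chi_1,\dots,\chi_{m-1}$. Add a last function $\chi_m$, with source $u_j^2$ and damping $z$. All of them start at zero and are mixed at the mixing instants. Between those instants,

$$d\chi_a=\big(\chi_{a-1}^{e_a}-h_a\chi_a\big)\,d\tau,\qquad \chi_0=b. \tag{III.11}$$

Here $e_a\in\{1,2\}$, $e_1=1$, $h_a=2$ for $a<m$, and $h_m=z$. Define weights by $\nu_0=0$ and $\nu_a=e_a\nu_{a-1}+1$. Then

$$m\le\nu_m=2d_j+1,\qquad \langle\chi_m(0)\rangle=F_j(z).$$

**Theorem III.7 (Length of almost forward splittings).** There are $c,C,\eta_0>0$ such that, for all large $M$ and $\exp(-M^c)\le\eta\le\eta_0$,

$$c\log M\cdot\log\frac{\log M}{\eta}\ \le\ \log N^\star(M,\eta)\ \le\ C\log M\cdot\log\frac M\eta .$$

*Proof.* The upper bound is Lemma III.2. For the lower bound, set $X_i=0$ for $i>2$, which reduces the problem to $n=2$.

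Turn each stage into a clock segment of length $|a_j|$ and slope $\operatorname{sign}(a_j)$. Place the exchange matrix at every change of operator. This gives a time path satisfying (III.2), with at most $N$ mixing instants.

Let $X_1$ and $X_2$ be the vector fields on $\mathbb R^m$ given by the scalar version of (III.11), with $\chi_0=1$ and $\chi_0=-1$ respectively. Their sum vanishes at the origin. Let $\Phi(\zeta)$ be the last coordinate produced by the scheme with step $\zeta$, started at the origin. The order conditions give $\Phi(\zeta)=O(\zeta^{M+1})$.

The system is triangular and $\sum_j|a_j|\le4$. Induction along the coordinates shows that $\Phi$ is entire and bounded by $C^{\nu_m}$ for $|\zeta|\le2$.

The two tokens carry opposite values of $u_0$, so they carry equal values of every $u_j^2$. Thus $F_j(z)=\Phi(1)$, and the Schwarz lemma gives $|F_j(z)|\le C^{d_j}2^{-M}$.

Apply Lemma III.6 with the largest $q$ such that $D^{14}\le M$. This $q$ is of order $\log M$. ∎

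We now return to the stochastic problem, beginning with the upper bound.

**Theorem III.8 (Efficiency of signed NEAR-DGD).** For all large $K$ and $\exp(-\sqrt{\log K})\le\eta\le1$, the method of Section II-C is admissible and $\eta$-efficient. It uses

$$R\le\exp\Big(C\log\log K\cdot\log\frac{\log K}{\eta}\Big)$$

rounds.

*Proof.* We have $R\le n^2NP$, so Lemma III.2 gives the bound on $R$. Uniformly in $\eta$, the quantities $N$, $P$ and $1/h$ are $K^{o(1)}$. Also $\gamma_r\le4K^{-1/4}$.

In period $r$:

- the positive steplengths sum to at least $h-N\gamma_r\ge h-h^2$;
- the negative steplengths have total size at most $h^2$;
- all steplengths together have total size at most $h(1+h)$.

The number of steps is thus at most $\sum_rh(1+h)/\gamma_r\le K$. The negative steplengths have total size at most $Ph^2\le\eta/\ell$. Hence the schedule is admissible.

An exact gradient step has Lipschitz constant at most $e^{-\alpha_k}$ if $\alpha_k\ge0$, and at most $e^{L|\alpha_k|}$ otherwise. Over consecutive steps from period $r$ to period $r'\le r$, the product of these constants is at most

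$$\Gamma e^{-(r-r')h},\qquad \Gamma=e^{h+(L+1)Ph^2}=1+O(\eta/\ell). \tag{III.12}$$

Follow one token, with values $v_k$. Let $z_k$ follow the same agents and steplengths, but with exact gradients and $z_0=x^\star$.

*Splitting error.* The token sees the fields $-\nabla f_i/n$ in a permuted labeling, and their sum vanishes at $x^\star$. Run the scheme from $x^\star$ with exact flows and complex step $|\zeta|\le2h$. The trajectory stays in the unit ball about $x^\star$. By the Schwarz lemma, its endpoint for $\zeta=h$ is within $2^{-M}\le1/K$ of $x^\star$.

Rounding costs at most $G\gamma_r$ per stage, and each Euler step has local error at most $LG\gamma_r^2$. So period $r$, run with exact gradients, moves $x^\star$ by at most $CN\gamma_r$.

By (III.12), at the end of period $r$ we have $\|z_k-x^\star\|\le CNP\gamma_r$. Within a period, $z_k$ moves by at most $2hG$. In particular, every $z_k$ is within $1/4$ of $x^\star$, and $\|z_K-x^\star\|\le K^{-1+o(1)}$.

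*Variance.* By Assumption I.2 and (III.12), throughout period $r$,

$$\mathbb E\|v_k-z_k\|^2\le CK^{-3/2}e^{2rh}+\Gamma^2\sigma^2h(1+h)\sum_{r'\ge r}\gamma_{r'}e^{-2(r'-r)h}.$$

Summing the geometric series gives

$$\mathbb E\|v_k-z_k\|^2\le CK^{-3/2}e^{2rh}+\Gamma^2(1+h)^2\sigma^2\gamma_r . \tag{III.13}$$

*Mean.* For every $v\in\mathbb R^p$,

$$\|\nabla f_i(v)-\nabla f_i(z_k)-\nabla^2f_i(z_k)(v-z_k)\|\le C\|v-z_k\|^2 .$$

This follows from Cauchy's estimate when $\|v-z_k\|\le1/4$, and from $L$-smoothness otherwise. The linearized steps also obey (III.12). Taking expectations and using (III.13), we obtain

$$\|\mathbb Ev_K-z_K\|\le CK^{-3/4}+C\sum_{r<P}he^{-rh}\big(K^{-3/2}e^{2rh}+\gamma_r\big)\le CK^{-3/4}.$$

The tokens use disjoint samples, so they are independent. Averaging them gives

$$\mathbb E\|\bar y_K-x^\star\|^2\le\big(1+O(\eta/\ell)\big)\frac{\sigma^2}{nK}+CK^{-3/2}.$$

Since $K^{-1/2}=o(\eta)$, the claim follows. ∎

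A final $O(\log K)$ ordinary consensus rounds bring every agent within $1/K$ of $\bar y_K$ in root mean square.

**Theorem III.9 (Communication lower bound).** There are $c,\eta_0>0$ such that, for all large $K$ and $\exp(-(\log K)^c)\le\eta\le\eta_0$, every admissible $\eta$-efficient schedule satisfies

$$R\ge\exp\Big(c\log\log K\cdot\log\frac{\log\log K}{\eta}\Big).$$

*Proof.* Put $s_k=-\sum_{j\ge k}|\alpha_j|$. Give the clock slope $\operatorname{sign}(\alpha_k)$ on $[s_k,s_{k+1}]$, and place $\mathbf W_k$ at $s_k$ whenever $t(k)>0$. This path has at most $R$ mixing instants, and $|B|\le1$.

*Noise limits the backward time.* By (II.2) and efficiency,

$$\pi_0\le CK^{-1/2},\qquad \sum_kc_k^2\le\frac{1+\eta}K .$$

Cauchy–Schwarz gives $\sum_k|c_k|\le1+\eta/2$. Hence

$$\sum_k\max(-c_k,0)\le\frac\eta4+\frac{\pi_0}2\le\eta .$$

Since $|\alpha_k|\le1/4$, we have $\pi_k\ge e^{-2|s_k|}$. Thus the path has length $S\ge1$, and

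$$|B\cap[-3,0]|\le e^6\eta,\qquad |\alpha_k|\le|\alpha_k|^{1/2}\le2K^{-1/4}e^{|s_k|}. \tag{III.14}$$

For $z\in[2,3]$, admissibility gives

$$0\le\prod_{k'<j<k}(1-z\alpha_j)\le e^6e^{-2(s_k-s_{k'+1})}.$$

Consequently, for $\beta\in\{0,1\}$,

$$\sum_{k'<k}|\alpha_{k'}|\,e^{\beta|s_{k'}|}\prod_{k'<j<k}(1-z\alpha_j)\le Ce^{\beta|s_k|}. \tag{III.15}$$

*Accuracy makes a discrete version of $F_j$ small.* Let $q$ be the largest integer with $D^{14}\le\log K$, where $D=16^{q+1}$. Fix $j\le q$ and $z\in[2,3]$. With the data of (III.11), define on $\mathbb R^m$

$$f_i(x)=\frac12\sum_{a=1}^mh_ax_a^2-\lambda\Big(b_ix_1+\sum_{a=2}^m\sin x_a\,\sin^{e_a}x_{a-1}\Big).$$

The Hessian of the bracket is tridiagonal. Its entries are bounded by an absolute constant, both on $\mathbb R^m$ and on the complex unit polydisc. So there is an absolute $\lambda_0>0$ such that Assumption I.1 holds, with $x^\star=0$, for all real $|\lambda|\le\lambda_0$.

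Run the schedule from zero with exact gradients. The iterates are entire functions of $\lambda$. After decreasing $\lambda_0$, induction and (III.15) with $\beta=0$ show that every coordinate stays in the unit disc for all complex $|\lambda|\le\lambda_0$.

By efficiency, the last coordinate of $\bar y_K$ is at most $CK^{-1/2}$ in absolute value for real $|\lambda|\le\lambda_0$. By (III.10) and Cauchy's estimate, its coefficient of $\lambda^{\nu_m}$ is at most $C^DK^{-c}$.

Induction on $k$ shows that coordinate $a$ of the agents' iterates has the form

$$\lambda^{\nu_a}\tilde\chi_a+O(\lambda^{\nu_a+1}).$$

Indeed, the term $\lambda\cos x_a\sin^{e_a}x_{a-1}$ has order $\nu_a$, while the reaction from coordinate $a+1$ has order greater than $\nu_a$. The vectors $\tilde\chi_a\in\mathbb R^n$ are mixed by $\mathbf W_k$ and then updated by

$$\tilde\chi_a\leftarrow(1-h_a\alpha_k)\tilde\chi_a+\alpha_k\tilde\chi_{a-1}^{e_a},\qquad\tilde\chi_0=b .$$

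This is the Euler discretization of (III.11). We have shown that its final value satisfies $|\langle\tilde\chi_m\rangle|\le C^DK^{-c}$.

*The discretization error is small.* By (III.15) and its continuous analogue, $|\tilde\chi_a|$ and $|\chi_a|$ are at most $C_1^{\nu_a}$ for a constant $C_1\ge1$. The local Euler error in coordinate $a$ is then at most $CC_1^{\nu_a}\alpha_k^2$.

Define

$$\Delta_a=K^{1/4}C_1^{-\nu_a}\max_k\ e^{-|s_k|}\,|\tilde\chi_a-\chi_a|,$$

where both vectors are evaluated at iteration $k$. By (III.14) and (III.15) with $\beta=1$, we have $\Delta_a\le C(1+\Delta_{a-1})$, and $\Delta_0=0$. Therefore $\Delta_m\le C^D$.

It follows that, for large $K$,

$$|F_j(z)|\le C^DK^{-c}\le e^{-D^{13}} .$$

Lemma III.6 now applies with $e^6\eta$ in place of $\eta$. It gives $R\ge(q/(e^6\eta))^{q/68}$, and $q$ is of order $\log\log K$. ∎

Theorems III.8 and III.9 together prove (I.2). We record its two main cases.

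**Corollary III.10 (Cost of matching mini-batching).** As $K\to\infty$,

$$R^\star(K,1/\log K)=\exp\big(\Theta((\log\log K)^2)\big).$$

For every fixed $\eta\le\eta_0$,

$$R^\star(K,\eta)\ge(\log K)^{c\log\log\log K}.$$

## IV. CONCLUSION

On analytic problems, the nested iteration can attain the centralized mini-batch error, including its leading constant, with quasi-polylogarithmic communication and one vector per agent. No admissible schedule does so with polylogarithmic communication. Gradient noise limits the backward time, and splittings with little backward time need superpolynomially many stages.

The results are asymptotic. The constant $\eta_0$ is very small, and the schedules are not proposed for practical use. The upper bound needs analyticity, which [1] does not assume. The lower bound covers predetermined common steplengths with bounded total ascent, and it uses instances of dimension up to $\log K$.

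For fixed $\eta$, the two sides of (I.2) do not match. Closing that gap remains open, as does the case of a large constant loss in efficiency.
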